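# The Cost of Strategyproofness for Two Agents with Boolean Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much envy a strategyproof mechanism must tolerate when each agent values every bundle of $m$ indivisible items at zero or one. Mechanisms are deterministic, use no payments, and allocate every item. Allocations that are envy-free up to one item (EF1) always exist in this model, and Shah and Verma showed how to select one truthfully whenever some agent values the empty bundle at zero. We show that, for two agents without this promise, the loss is linear in $m$.

Even for monotone Boolean chores, a strategyproof two-agent mechanism can guarantee envy-freeness up to $k$ removed items only if $k\ge m/18$, while ignoring the reports achieves $k=\lceil m/2\rceil$. In particular, strategyproofness and EF1 are incompatible, which answers a question of Shah and Verma. We then let the envy test insert items as well as remove them. One such edit suffices, for any number of agents, if the designer knows whether some agent values the empty bundle at zero. Without this bit of information, two agents with arbitrary Boolean valuations require $\Theta(m)$ edits.

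## 1 Introduction

An agent with a Boolean valuation sorts the bundles into acceptable and unacceptable ones. Such preferences leave little room for manipulation: an agent with an acceptable bundle has nothing to gain, and any other agent gains only by crossing a single threshold. They are also favorable to fairness, since every Boolean instance has an allocation that is envy-free up to one item (EF1) [7, 8, 13]. It is therefore reasonable to expect that incentives and fairness can be reconciled here.

Shah and Verma [13] confirmed this for a large part of the domain. Let $Z$ be the set of agents who value the empty bundle at zero. Their mechanism is weakly group-strategyproof and Pareto optimal, and it is EF1 whenever $Z\neq\varnothing$. The remaining profiles include all instances in which the items are chores. There EF1 conflicts with Pareto optimality, and they left open whether it is compatible with strategyproofness alone.

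We ask a quantitative question. *How many items of envy does strategyproofness force, and how does this number depend on what the designer knows about the empty bundle?*

An example shows where the difficulty lies. Arrange 100 chores in a row, and offer ever shorter prefixes to two agents. The first agent to accept a prefix takes it, and the other takes the rest. Neither agent gains by lying. However, if both accept exactly the bundles of at most three chores, the split is 3 to 97. The loser's envy disappears when one chore is added to the winner's bundle, but it survives until 94 chores are removed from her own. This may look like a flaw in the handling of ties. We show that every strategyproof two-agent mechanism has a flaw of the same order.

### Our contributions

Our mechanisms are deterministic and, unless stated otherwise, allocate all $m$ items. The lower bounds concern two agents and assume no form of efficiency.

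**A linear lower bound for chores** (Section 5). For two agents with monotone nonincreasing Boolean valuations, no strategyproof mechanism guarantees envy-freeness up to $k$ removals when $m>18k$ (Theorem 2). A fixed balanced split achieves $k=\lceil m/2\rceil$, so asking the agents for their preferences improves the worst case by at most a constant factor. The case $k=1$ answers the question of [13] in the negative. The bound depends on allocating every item: if one item may be discarded, then two agents who value the empty bundle at one can be served truthfully with no envy at all (Proposition 2).

**The value of one public bit** (Sections 4 and 6). The example suggests a weaker test, in which items may be inserted as well as removed. For any number of agents, one such edit suffices if the designer knows whether $Z$ is empty. If the designer does not know this, then every strategyproof mechanism for two agents with arbitrary Boolean valuations needs at least $m/126$ edits (Theorem 3).

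Both lower bounds come from studying the families of bundles that an agent can guarantee to herself. Strategyproofness forces certain intersections of such families to be guaranteed as well, and we show that a minimal guaranteed family cannot meet these constraints.

## 2 Related work

**Boolean and dichotomous valuations.** EF1 existence is due to Bérczi et al. [7] when all agents value the empty bundle at zero, and to Bhaskar et al. [8] when all value it at one. The closest work to ours is that of Shah and Verma [13], who treat mixed profiles and give the mechanism described above. For goods with binary marginal values, strategyproof EF1 mechanisms are known in the additive [11] and submodular [2] cases. Monotone Boolean chores have binary marginal costs, so Theorem 2 also applies to two agents with arbitrary binary-marginal costs.

**Truthful allocation between two agents.** Amanatidis et al. [1] characterize the truthful mechanisms for two agents with additive values for goods, and deduce that none guarantees EF1. Li et al. [12] obtain the corresponding results for additive chores. These arguments use real-valued reports that a Boolean agent cannot make. Indeed, the impossibility holds for both goods and chores in the additive model, whereas monotone Boolean goods admit a strategyproof EF1 mechanism [13] and monotone Boolean chores do not.

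**Techniques.** Our secure types play the role of the controlled sets of [1]. Lemma 1 is an instance of the tightness property of two-person game forms [10], and our menus are the option sets of Barberà and Peleg [3]. Proposition 1 is a discrete version of the Dubins–Spanier moving knife [9]. Envy tests that allow insertions appear, for example, in [4, 5].

## 3 Preliminaries

There is a set $N$ of $n$ agents and a set $M=\{1,\dots,m\}$ of items. An allocation $(A_i)_{i\in N}$ partitions $M$ into bundles. Let $\mathcal V$ be the set of all valuations $v:2^M\to\{0,1\}$. Let $\mathcal V_1$ consist of those with $v(\varnothing)=1$, and let $\mathcal V_\downarrow$ consist of the monotone nonincreasing members of $\mathcal V_1$, which we call *monotone chore* valuations. For a profile $v$, put $Z=\{i:v_i(\varnothing)=0\}$. An agent is *satisfied* if she values her bundle at one.

A mechanism maps reported profiles to allocations. It is *strategyproof* if no unsatisfied agent can become satisfied by misreporting. It is *weakly group-strategyproof* if no nonempty set of unsatisfied agents can all become satisfied by a joint misreport.

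We write $\overline S=M\setminus S$ and $d(S,T)=|S\triangle T|$. For a family $\mathcal A$ of bundles, $\overline{\mathcal A}=\{\overline S:S\in\mathcal A\}$. The families $\mathcal A+S$ and $\mathcal A-S$ are obtained by inserting and deleting the single member $S$.

### 3.1 Two relaxations of envy-freeness

**Definition 1.** Let $k\ge1$ be an integer.

- An allocation is *envy-free up to $k$ edits* ($\mathrm{EF}^{\pm}k$) if, for all agents $i,j$, there are bundles $S,T$ with $d(S,A_i)\le k$, $d(T,A_j)\le k$, and $v_i(S)\ge v_i(T)$.
- It is *envy-free up to $k$ removals* ($\mathrm{EF}k$) if these bundles can be chosen with $S\subseteq A_i$ and $T\subseteq A_j$.

For Boolean values, $v_i(S)\ge v_i(T)$ means that $v_i(S)=1$ or $v_i(T)=0$. Hence only one of the two bundles ever needs to change, and our EF1 is the two-sided notion of [13].

### 3.2 Secure types

We identify a valuation with its *type*, the family of bundles that it values at one. Thus the types in $\mathcal V_\downarrow$ are the nonempty downward-closed families.

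Fix a strategyproof mechanism for two agents whose reports lie in $\mathcal D$, where $\mathcal D$ is $\mathcal V$ or $\mathcal V_\downarrow$. A type $\mathcal A\in\mathcal D$ is *secure* for an agent if reporting $\mathcal A$ gives her a bundle in $\mathcal A$ against every report of the other agent.

By strategyproofness, if any report guarantees her a bundle in $\mathcal A$, then $\mathcal A$ is secure for her. In particular, every type containing a secure type is secure.

The *dual* of $\mathcal A$ is
$$\mathcal A^*=\{S:\overline S\notin\mathcal A\}.$$
We have $\mathcal A^{**}=\mathcal A$ and $(\mathcal A\cup\mathcal B)^*=\mathcal A^*\cap\mathcal B^*$. If $\mathcal A\in\mathcal V_\downarrow$ and $M\notin\mathcal A$, then $\mathcal A^*\in\mathcal V_\downarrow$.

**Lemma 1 (Duality).** *Suppose $\mathcal A,\mathcal A^*\in\mathcal D$. Then $\mathcal A$ is secure for one agent if and only if $\mathcal A^*$ is not secure for the other.*

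*Proof.* Say agent 1 has type $\mathcal A$ and agent 2 has type $\mathcal A^*$. Every allocation satisfies exactly one of them, so the two types cannot both be secure.

Suppose neither is secure. Some report of agent 2 against $\mathcal A$ gives agent 1 a bundle outside $\mathcal A$, and hence gives agent 2 a bundle in $\mathcal A^*$. By strategyproofness, agent 2 is satisfied at the profile $(\mathcal A,\mathcal A^*)$. By symmetry, so is agent 1, a contradiction. ∎

## 4 The Landscape of Strategyproof Guarantees

The following theorem collects our bounds.

**Theorem 1.** *Let $n=2$. For each notion and each class of profiles below, consider the least $k\ge1$ such that some strategyproof mechanism on $\mathcal V^2$ satisfies the notion at every profile in the class. This number is as follows.*

| | Profiles with $Z\neq\varnothing$ | Profiles with $Z=\varnothing$ | All profiles |
|---|---|---|---|
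| $\mathrm{EF}k$ | $1$ (by [13]) | $\Theta(m)$ | $\Theta(m)$ |
| $\mathrm{EF}^{\pm}k$ | $1$ (by [13]) | $1$ | $\Theta(m)$ |

*The entries equal to $1$ hold for every number of agents, with weakly group-strategyproof mechanisms.*

We begin with the mechanism from the introduction. A *prefix* of $R\subseteq M$ consists of its $t$ smallest items, for some $0\le t\le |R|$.

> **Algorithm 1: DescendingKnife**
>
> 1. Set $R=M$, and make all agents active.
> 2. If at least two agents are active, go through the prefixes of $R$ from longest to shortest, offering each to the active agents in index order. An agent accepts if her reported value is one. At the first acceptance, give the prefix to that agent, deactivate her, delete the prefix from $R$, and restart this step.
> 3. When only one agent is active, or all offers have been rejected, give $R$ to the first active agent and $\varnothing$ to any other active agents.

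**Proposition 1.** *For every $n$, DescendingKnife is weakly group-strategyproof on $\mathcal V^n$. Its output is $\mathrm{EF}^{\pm}1$ whenever $Z=\varnothing$.*

*Proof.* Consider a coalition of agents who are unsatisfied under truthful reports. In the truthful run they reject every offer they receive. If a joint misreport changes the run, the first change is that a member accepts an offer that she truly values at zero. She remains unsatisfied, so the deviation fails.

Now let $Z=\varnothing$. Everyone accepts the empty prefix, so Step 2 continues until a single agent $\ell$ is active, and all other agents are satisfied. If $\ell$ is unsatisfied, then $A_\ell\ne\varnothing$. Every other bundle $A_j$ was therefore a proper prefix when it was assigned, and $\ell$ had rejected the next longer prefix. Thus inserting one item into $A_j$ makes its value zero for $\ell$. ∎

*Proof of Theorem 1.* The mechanism of Shah and Verma is weakly group-strategyproof on $\mathcal V^n$ [13, Theorem 5] and is EF1 whenever $Z\ne\varnothing$ [13, Lemma 1]. This gives the first column. Proposition 1 gives the other entry equal to $1$.

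A fixed allocation with bundle sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ is $\mathrm{EF}\lceil m/2\rceil$ at every profile, because both bundles can be emptied. The matching lower bounds are Theorem 2 for the first row and Theorem 3 for the second. ∎

## 5 A Linear Lower Bound for Monotone Chores

**Theorem 2.** *If $m>18k$, then no strategyproof mechanism on $\mathcal V_\downarrow^2$ always returns a complete $\mathrm{EF}k$ allocation. In particular, for $m\ge19$ there is no strategyproof EF1 mechanism on $\mathcal V_\downarrow^2$, $\mathcal V_1^2$, or $\mathcal V^2$.*

Suppose that such a mechanism exists. We may assume that
$$m=18k+1.$$
Indeed, choose a set $M'$ of $18k+1$ items, extend each valuation $v$ on $M'$ to $M$ by $S\mapsto v(S\cap M')$, and intersect the output bundles with $M'$. This preserves completeness, strategyproofness, and $\mathrm{EF}k$.

In Sections 5.1–5.3, "type" means a member of $\mathcal V_\downarrow$.

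### 5.1 Sparse types and locality

Call a type $\mathcal B$ *sparse* if $|M\setminus(S\cup T)|>k$ for all $S,T\in\mathcal B$, including $S=T$.

**Lemma 2.** *If an agent reports a sparse type $\mathcal B$, then the other agent's bundle is not in $\mathcal B$. Consequently, a sparse type is secure for neither agent.*

*Proof.* Suppose agent $i$ reports $\mathcal B$ and the other agent receives $A_j\in\mathcal B$. All subsets of $A_j$ lie in $\mathcal B$, so $\mathrm{EF}k$ provides $S\in\mathcal B$ with $S\subseteq A_i$ and $|A_i\setminus S|\le k$. By completeness, $S\cup A_j$ misses at most $k$ items, contradicting sparsity. For the second statement, let both agents report $\mathcal B$. ∎

The next lemma is our main tool. If a type can be made secure by adding a sparse type, then every unacceptable bundle that its owner may receive is almost contained in an added bundle.

**Lemma 3 (Locality).** *Let $\mathcal A$ be a type and $\mathcal B$ a sparse type with $\mathcal A\cap\overline{\mathcal B}=\varnothing$. Suppose $\mathcal A\cup\mathcal B$ is secure for agent $i$. If agent $i$ can receive a bundle $G\notin\mathcal A$ when she reports $\mathcal A$, then $|G\setminus B|\le k$ for some $B\in\mathcal B$.*

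*Proof.* Say $i=1$, and suppose that $|G\setminus B|>k$ for every $B\in\mathcal B$. Taking $B=\varnothing$ gives $|G|>k$. Hence the type
$$\mathcal B'=\mathcal B\cup\{S:S\subseteq\overline G\}$$
is sparse. We show that both agents are satisfied at the profile $(\mathcal A,\mathcal B')$.

Against $\mathcal B'$, agent 1 can report $\mathcal A\cup\mathcal B$ and receive a member of that type. By Lemma 2 it is not in $\mathcal B$, so it is in $\mathcal A$. Against $\mathcal A$, agent 2 has a report that gives her $\overline G\in\mathcal B'$. By strategyproofness, the allocation at $(\mathcal A,\mathcal B')$ has $A_1\in\mathcal A$ and $A_2\in\mathcal B'$.

If $A_2\in\mathcal B$, then $A_1\in\mathcal A\cap\overline{\mathcal B}$. If $A_2\subseteq\overline G$, then $G\subseteq A_1$, so $G\in\mathcal A$. Both are impossible. ∎

### 5.2 Intersecting secure types

Let $G$ be a bundle with $8k<|G|\le10k$. Call a bundle $S$

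- *near* if $|S\setminus G|\le3k$, and
- *far* if $|S\cap G|\le2k$.

Both properties pass to subsets. Two near bundles together miss at least $|\overline G|-6k>k$ items, and two far bundles together miss at least $|G|-4k>k$ items. So a type is sparse if all its members are near, or if all its members are far.

**Lemma 4 (Intersection).** *Let $\mathcal A_1$ and $\mathcal A_2$ be secure for the same agent, and put $\mathcal A=\mathcal A_1\cap\mathcal A_2$. Suppose that*

1. *$\mathcal A$ contains every bundle of size at most $7k$;*
2. *the members of $\mathcal A_1\setminus\mathcal A_2$ are near and those of $\mathcal A_2\setminus\mathcal A_1$ are far;*
3. *no member of $\mathcal A_1\triangle\mathcal A_2$ has its complement in $\mathcal A$.*

*Then $\mathcal A$ is secure for that agent.*

*Proof.* We may assume that both differences are nonempty. For $t=1,2$, let $\mathcal B_t$ be the downward closure of $\mathcal A_t\setminus\mathcal A$. Then $\mathcal A\cup\mathcal B_t=\mathcal A_t$, and $\mathcal B_t$ is sparse by condition 2. Moreover, $\mathcal A\cap\overline{\mathcal B_t}=\varnothing$: if $B\subseteq S\in\mathcal A_t\setminus\mathcal A$ and $\overline B\in\mathcal A$, then $\overline S\in\mathcal A$, contrary to condition 3.

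Suppose the agent can receive $H\notin\mathcal A$ when reporting $\mathcal A$. Lemma 3 gives a near bundle $B_1$ and a far bundle $B_2$ with $|H\setminus B_t|\le k$ for $t=1,2$. Thus $|H\setminus G|\le4k$ and $|H\cap G|\le3k$. So $|H|\le7k$, contrary to condition 1. ∎

Condition 3 holds automatically when $\mathcal A_1\triangle\mathcal A_2$ is closed under complementation.

### 5.3 Proof of Theorem 2

We will construct two types that are not secure for agent 1, although their union is. Their duals are then secure for agent 2, and intersecting the duals will contradict Lemma 1.

**A minimal secure type.** Let $\mathcal S_t$ be the family of bundles of size at most $t$. The type $\mathcal S_{9k}$ is its own dual, so by Lemma 1 it is secure for one of the agents, say agent 1. Until the final step, "secure" refers to agent 1.

Choose an inclusion-minimal secure type $\mathcal X$ subject to
$$\mathcal S_{8k}\subseteq\mathcal X\subseteq\mathcal S_{9k}.$$
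No two members of $\mathcal X$ are complementary. By Lemma 2, $\mathcal X$ is not sparse, so it has maximal members $U,W$ with $|M\setminus(U\cup W)|\le k$. Since $|U|,|W|\le9k$, we obtain
$$|U|>8k,\qquad |W|>8k,\qquad |U\cap W|\le k.$$
Therefore $\mathcal X-U$ and $\mathcal X-W$ are types containing $\mathcal S_{8k}$. By minimality, neither is secure.

Fix a bundle $G\notin\mathcal X-U$ that agent 1 can receive when reporting $\mathcal X-U$. Then $|G|>8k$. Apply Lemma 3 with $\mathcal A=\mathcal X-U$ and with $\mathcal B$ the sparse type consisting of all subsets of $U$. This gives
$$|G\setminus U|\le k. \tag{1}$$
In particular $|G|\le10k$. We define near and far with respect to this $G$.

The bundle $W$ is far, because $|W\cap G|\le|W\cap U|+|G\setminus U|\le2k$. Also, $|U\setminus G|=|U|-|G|+|G\setminus U|\le2k$. Hence $\overline W$ is near, because $|\overline W\setminus G|\le|\overline W\setminus U|+|U\setminus G|\le3k$.

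**An enlargement.** Define
$$\mathcal N=\{S: S\text{ is near and }\overline S\notin\mathcal X\},\qquad \mathcal X^+=\mathcal X\cup\mathcal N,\qquad \mathcal G=\{S:|G\setminus S|\le k\}.$$
The family $\mathcal N$ is a type. Its members have size at most $10k$, since their complements have size greater than $8k$. The type $\mathcal X^+$ contains $\mathcal X$, so it is secure.

The family $\mathcal G$ is upward closed, and its members have size greater than $7k$. The family $\overline{\mathcal G}=\{T:|T\cap G|\le k\}$ is downward closed and disjoint from $\mathcal G$. Its members are far and have size at most $11k$. We have $U\in\mathcal G$ by (1), and $W\notin\mathcal G$ because $|G\setminus W|>6k$.

**Claim 1.** *For every $S\in\mathcal G$, exactly one of $S$ and $\overline S$ lies in $\mathcal X^+$. If it is $S$, then $S$ is near.*

If $\overline S\in\mathcal X$, then $S$ lies in neither $\mathcal X$ nor $\mathcal N$, and the claim holds. Suppose $\overline S\notin\mathcal X$. Then $|\overline S|>8k$ and $|S|\le10k$, so
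$$|S\setminus G|=|S|-|G|+|G\setminus S|\le3k.$$
Thus $S$ is near and lies in $\mathcal N$. On the other hand, $|\overline S\setminus G|>7k$, so $\overline S$ is not near and does not lie in $\mathcal X^+$. This proves the claim.

Put $\mathcal P=\mathcal X^+\cap\mathcal G$. By Claim 1, the members of $\mathcal P$ are near, and $\overline{\mathcal P}=\overline{\mathcal G}\setminus\mathcal X^+$ consists of far bundles.

**Two modifications.** We modify $\mathcal X^+$ in two ways, each time replacing some bundles by their complements:
$$\mathcal X_1=(\mathcal X^+-W)+\overline W,\qquad \mathcal X_2=(\mathcal X^+\setminus\mathcal P)\cup\overline{\mathcal P}.$$

Both families are types. For $\mathcal X_1$, note that $W$ is not near, since $|W\setminus G|>6k$. So $\mathcal X^+-W=(\mathcal X-W)\cup\mathcal N$ is a type. Every proper subset of $\overline W$ is near, and its complement strictly contains the maximal member $W$ of $\mathcal X$. It therefore lies in $\mathcal N$, and adding $\overline W$ preserves downward closure. For $\mathcal X_2$, note that it equals $(\mathcal X^+\cup\overline{\mathcal G})\setminus\mathcal G$.

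The size bounds above give
$$\mathcal S_{7k}\subseteq\mathcal X_t\subseteq\mathcal S_{11k}\qquad(t=1,2). \tag{2}$$

**Claim 2.** *$\mathcal X_1$ is not secure.*

Otherwise, apply Lemma 4 to $\mathcal X_1$ and $\mathcal X$. Their intersection is $\mathcal X-W$. The members of $\mathcal X_1\setminus\mathcal X$ lie in $\mathcal N+\overline W$, so they are near and their complements are outside $\mathcal X-W$. The only member of $\mathcal X\setminus\mathcal X_1$ is $W$, which is far and has its complement outside $\mathcal X$. Hence $\mathcal X-W$ is secure, a contradiction.

**Claim 3.** *$\mathcal X_2$ is not secure.*

Otherwise, apply Lemma 4 to $\mathcal X^+$ and $\mathcal X_2$, whose differences are $\mathcal P$ and $\overline{\mathcal P}$. It shows that $\mathcal X^+\setminus\mathcal G$ is secure. Since $U\in\mathcal G$, this type is contained in
$$(\mathcal X-U)\cup(\mathcal N\setminus\mathcal G),$$
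which is therefore secure as well. Now $\mathcal N\setminus\mathcal G$ is a sparse type, and none of its members has its complement in $\mathcal X$. Agent 1 can receive $G$ when reporting $\mathcal X-U$, so Lemma 3 gives $B\in\mathcal N\setminus\mathcal G$ with $|G\setminus B|\le k$. This inequality says that $B\in\mathcal G$, a contradiction.

**Passing to agent 2.** By (2), the duals $\mathcal X_1^*$ and $\mathcal X_2^*$ are types containing $\mathcal S_{7k}$. By Claims 2 and 3 and Lemma 1, both are secure for agent 2.

We have $W\in\mathcal X^+\setminus\mathcal G$ and $\overline W\notin\mathcal X^+\cup\overline{\mathcal G}$. Thus the two modifications involve different bundles, and
$$\mathcal X_1\setminus\mathcal X_2=\mathcal P+\overline W,\qquad \mathcal X_2\setminus\mathcal X_1=\overline{\mathcal P}+W.$$
A bundle $S$ lies in $\mathcal X_1^*\setminus\mathcal X_2^*$ exactly when $\overline S\in\mathcal X_2\setminus\mathcal X_1$. Consequently,
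$$\mathcal X_1^*\setminus\mathcal X_2^*=\mathcal P+\overline W,\qquad \mathcal X_2^*\setminus\mathcal X_1^*=\overline{\mathcal P}+W.$$
The first family consists of near bundles, the second consists of far bundles, and their union is closed under complementation. By Lemma 4, the type
$$\mathcal X_1^*\cap\mathcal X_2^*=(\mathcal X_1\cup\mathcal X_2)^*$$
is secure for agent 2. But $\mathcal X_1\cup\mathcal X_2$ contains $\mathcal X^+$, so it is secure for agent 1. This contradicts Lemma 1.

The statements for $\mathcal V_1^2$ and $\mathcal V^2$ follow by restricting the mechanism to $\mathcal V_\downarrow^2$. ∎

*Remark 1.* With two agents, chores can be turned into goods by exchanging the two bundles, an idea used in [6]. Here the exchange replaces $v(S)$ by $v(\overline S)$ and preserves strategyproofness. However, it turns the removal of a chore from one's own bundle into the insertion of a good into one's own bundle. This is why the EF1 mechanism of [13] for goods does not carry over.

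### 5.4 Discarding one item

Theorem 2 cannot be extended to mechanisms that may leave an item unallocated.

**Proposition 2.** *There is a strategyproof mechanism on $\mathcal V_1^2$ that leaves at most one item unallocated and is always envy-free.*

*Proof.* Let $P_t=\{1,\dots,t\}$, with $P_0=\varnothing$. Let $a_i$ be the largest $t$ with $v_i(P_t)=1$, and put $a=\max(a_1,a_2)$. If $a=m$, give $M$ to the first agent with $a_i=m$, which satisfies both agents. Otherwise put $Q=M\setminus P_{a+1}$ and proceed as follows.

1. If $a_i>a_j$, agent $i$ receives $P_a$ and agent $j$ receives $Q$.
2. If $a_1=a_2$ and some agent values $Q$ at one, the first such agent receives $Q$ and the other receives $P_a$.
3. Otherwise, agent 1 receives $P_{a+1}$ and agent 2 receives $Q$.

In case 1, agent $i$ is satisfied and $v_j(P_a)=0$. In case 2, both agents are satisfied. In case 3, both agents value both bundles at zero. So there is no envy.

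Suppose agent $j$ is unsatisfied under truthful reports, and let $i$ be the other agent. Then $a_j\le a_i=a<m$ and $v_j(Q)=0$. A misreport that raises $a_j$ above $a$ gives her a prefix longer than $P_a$, which she values at zero. Any other misreport gives her $Q$, $P_{a+1}$, or $P_a$. She values the first two at zero. She can obtain $P_a$ only if $v_i(Q)=1$. In that event the truthful profile was in case 1, so $v_j(P_a)=0$. ∎

## 6 Edits When the Value of the Empty Bundle Is Private

One strategyproof mechanism is $\mathrm{EF}^{\pm}1$ when $Z\ne\varnothing$, and another is $\mathrm{EF}^{\pm}1$ when $Z=\varnothing$. We now show that no single two-agent mechanism comes close on both classes.

**Theorem 3.** *If $m>126k$, then no strategyproof mechanism on $\mathcal V^2$ always returns a complete $\mathrm{EF}^{\pm}k$ allocation.*

Suppose that such a mechanism exists. In this section every family of bundles is a type, and "secure" refers to agent 1 unless stated otherwise.

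### 6.1 Anchors

For a family $\mathcal Y$, let the *menu* $\Gamma(\mathcal Y)$ be the set of bundles that agent 1 can obtain when agent 2 reports $\overline{\mathcal Y}$. With this type, agent 2 is satisfied exactly when agent 1's bundle lies in $\mathcal Y$. By strategyproofness, a type is secure if and only if it meets every menu.

**Lemma 5.** *Every secure type $\mathcal X$ has a member $R$ with the following property. If $R\notin\mathcal Y$ and $\Gamma(\mathcal Y)$ meets $\mathcal X\setminus\mathcal Y$, then $\mathcal X\setminus\mathcal Y$ is secure.*

*Proof.* Choose $R\in\mathcal X\cap\Gamma(2^M\setminus\mathcal X)$. Given $\mathcal Y$ as in the statement, choose $G\in\Gamma(\mathcal Y)\cap(\mathcal X\setminus\mathcal Y)$ and put $\mathcal A=\{R,G\}$.

Let $\mathcal Y'$ be either $\mathcal Y$ or $2^M\setminus\mathcal X$. The type $\mathcal A$ meets $\Gamma(\mathcal Y')$ and is disjoint from $\mathcal Y'$. So at the profile $(\mathcal A,\overline{\mathcal Y'})$, agent 1 is satisfied and agent 2 is not. By strategyproofness, no report of agent 2 against $\mathcal A$ gives agent 1 a bundle in $\mathcal Y'$.

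As this holds for both choices of $\mathcal Y'$, the report $\mathcal A$ guarantees agent 1 a bundle in $\mathcal X\setminus\mathcal Y$. ∎

We call such an $R$ an *anchor* of $\mathcal X$. A member $P$ of a secure type $\mathcal X$ is *essential* if $\mathcal X-P$ is not secure.

**Lemma 6.** *For $t=1,2$, let $\mathcal X_t$ be a secure type with anchor $R_t$ and essential member $P_t$. If $\{P_1,P_2\}$ and $\{R_1,R_2\}$ are disjoint, then $(\mathcal X_1\cup\mathcal X_2)\setminus\{P_1,P_2\}$ is not secure.*

*Proof.* Put $\mathcal Y=\{P_1,P_2\}$. Neither $\mathcal X_1\setminus\mathcal Y$ nor $\mathcal X_2\setminus\mathcal Y$ is secure. By Lemma 5, the menu $\Gamma(\mathcal Y)$ misses both, and hence misses their union. ∎

### 6.2 A small secure type

Call bundles $S,T$ *opposite* if $d(S,\overline T)\le2k$, or equivalently $d(S,T)\ge m-2k$. Opposite bundles are distinct. A family is *narrow* if it contains no opposite pair. We write $\mathcal F^{(r)}$ for the family of bundles within distance $r$ of some member of $\mathcal F$.

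**Lemma 7.** *If $\mathcal F$ is narrow, then $\mathcal F$ is secure for neither agent, and $2^M\setminus\mathcal F$ is secure for agent 1.*

*Proof.* Let agent $i$ report $\mathcal F$, and let the other agent $j$ report $\mathcal F^{(k)}$. Suppose agent $i$ receives $S\in\mathcal F$. Agent $j$ values every bundle within distance $k$ of $S$ at one. By $\mathrm{EF}^{\pm}k$, some bundle within distance $k$ of $\overline S$ lies in $\mathcal F^{(k)}$. Hence $\mathcal F$ has a member opposite to $S$, a contradiction.

The family $(2^M\setminus\mathcal F)^*=\overline{\mathcal F}$ is also narrow, so it is not secure for agent 2. Lemma 1 gives the last assertion. ∎

**Lemma 8.** *Some secure type has at most seven members.*

*Proof.* Let $\mathcal K$ be a secure type of minimum cardinality, and suppose $|\mathcal K|\ge8$. Form a graph on eight of its members by joining opposite pairs. An odd cycle $S_1,\dots,S_\ell$ would give a sequence
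$$S_1,\ \overline{S_2},\ S_3,\ \dots,\ S_\ell,\ \overline{S_1}$$
whose consecutive terms are at distance at most $2k$. This would imply $m\le2k\ell\le14k$. So the graph is bipartite.

Either both sides have at least three vertices or one side has at least six. Thus $\mathcal K$ contains disjoint narrow families $\mathcal T_1,\mathcal T_2$ of three bundles each.

By Lemma 7, for $t=1,2$ we can choose an inclusion-minimal secure type $\mathcal X_t$ subject to
$$\mathcal K\setminus\mathcal T_t\subseteq\mathcal X_t\subseteq2^M\setminus\mathcal T_t.$$
Since $|\mathcal X_t|\ge|\mathcal K|$, it has at least three members outside $\mathcal K$, and these are essential by minimality. Fix anchors $R_1,R_2$, and choose one of these members $P_t\notin\{R_1,R_2\}$. Then $(\mathcal X_1\cup\mathcal X_2)\setminus\{P_1,P_2\}$ contains $\mathcal K$, contradicting Lemma 6. ∎

### 6.3 Proof of Theorem 3

Let $\mathcal K$ be secure with $|\mathcal K|\le7$. We split $\mathcal K$ into two well-separated parts, extend each part to a secure type, and apply Lemma 6 again.

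**Separating the two parts.** Form a graph on $\mathcal K\cup\overline{\mathcal K}$ by joining bundles at distance at most $18k$. Complementation is an automorphism of this graph.

Suppose some bundle is connected to its complement, and take a shortest path among all paths with complementary endpoints. After its last vertex is deleted, the path contains no complementary pair. It therefore has at most seven edges, which gives $m\le126k$, a contradiction.

Hence complementation groups the components into pairs. Let $\mathcal T$ be the union of one component from each pair. Then
$$\mathcal K\subseteq\mathcal T\cup\overline{\mathcal T},\qquad d(S,\overline T)>18k\quad\text{for all }S,T\in\mathcal T. \tag{3}$$

**The first type.** By (3), the family $\mathcal T^{(8k)}$ is narrow and disjoint from $\overline{\mathcal T}$. Using Lemma 7, choose an inclusion-minimal secure type $\mathcal X_1$ subject to
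$$\overline{\mathcal T}\subseteq\mathcal X_1\subseteq2^M\setminus\mathcal T^{(8k)}.$$
Fix an anchor $R_1$. By Lemma 7, $\mathcal X_1$ contains an opposite pair $P,Q$. Neither bundle lies in $\mathcal T$. Neither lies in $\overline{\mathcal T}$, since the other would then lie in $\mathcal T^{(2k)}$. By minimality, both are essential.

**The second type.** We choose this type so that the anchors do not obstruct Lemma 6. Define
$$\mathcal E=\begin{cases}\{R_1\}&\text{if }R_1\notin\{P,Q\},\\ \{S:S\text{ is opposite to }R_1\}&\text{if }R_1\in\{P,Q\}.\end{cases}$$
In both cases $\mathcal E$ has diameter at most $4k$ and contains a member of $\mathcal X_1$. It is therefore narrow and disjoint from $\mathcal T^{(4k)}$.

Put $\mathcal F=(\overline{\mathcal T})^{(2k)}\cup\mathcal E$. The family $(\overline{\mathcal T})^{(2k)}$ is narrow by (3). Any bundle opposite to one of its members lies in $\mathcal T^{(4k)}$, and hence outside $\mathcal E$. So $\mathcal F$ is narrow. It is also disjoint from $\mathcal T$.

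Using Lemma 7, choose an inclusion-minimal secure type $\mathcal X_2$ subject to
$$\mathcal T\subseteq\mathcal X_2\subseteq2^M\setminus\mathcal F,$$
and fix an anchor $R_2$. As before, $\mathcal X_2$ contains an opposite pair $P',Q'$. Since $\mathcal X_2$ avoids $(\overline{\mathcal T})^{(2k)}$, both bundles lie outside $\mathcal T\cup\overline{\mathcal T}$, and both are essential.

**The contradiction.** The type $\mathcal X_2$ avoids $\mathcal E$, so it omits $R_1$ or omits every bundle opposite to $R_1$. In either case $R_1\notin\{P',Q'\}$. Choose $P_2\in\{P',Q'\}$ different from $R_2$.

If $R_1\notin\{P,Q\}$, choose $P_1\in\{P,Q\}$ different from $R_2$. Otherwise let $P_1$ be the member of $\{P,Q\}$ other than $R_1$. In this case $P_1\in\mathcal E$, so $P_1\notin\mathcal X_2$, and again $P_1\ne R_2$.

Thus $P_1$ and $P_2$ differ from both anchors and lie outside $\mathcal T\cup\overline{\mathcal T}$. By Lemma 6, the type $(\mathcal X_1\cup\mathcal X_2)\setminus\{P_1,P_2\}$ is not secure. By (3), it contains the secure type $\mathcal K$. This contradiction completes the proof. ∎

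## 7 Discussion

The value of the empty bundle has no effect on whether an EF1 allocation exists, but it has a large effect on what can be implemented. For two agents, the number of removals that strategyproofness requires is one when some agent values the empty bundle at zero, and linear in $m$ when neither does. Allowing insertions removes this gap only if the designer knows which case applies.

Our lower bounds rule out a mechanism that works for every number of agents, but they do not settle the problem for a fixed $n\ge3$. Lemma 1 uses the fact that one agent's bundle determines the other's. A third agent breaks this link, and Proposition 2 shows that even one item of slack can matter. We also have not optimized the constants $18$ and $126$.

Both lower bounds apply to lotteries over deterministic strategyproof mechanisms when fairness is required of every realized allocation, because each mechanism in the support must then be fair at every profile. They do not cover mechanisms that are only truthful in expectation. Whether such a mechanism can be EF1 ex post on all Boolean profiles remains open.

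## References

[1] G. Amanatidis, G. Birmpas, G. Christodoulou, and E. Markakis. Truthful allocation mechanisms without payments: Characterization and implications on fairness. *EC*, 2017. arXiv:1705.10706.

[2] M. Babaioff, T. Ezra, and U. Feige. Fair and truthful mechanisms for dichotomous valuations. *AAAI*, 2021.

[3] S. Barberà and B. Peleg. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare*, 7, 1990.

[4] S. Barman and S. K. Krishnamurthy. On the proximity of markets with integral equilibria. *AAAI*, 2019.

[5] S. Barman and P. Verma. Fair division beyond monotone valuations with applications to equitable graph partitioning. *SODA*, 2026.

[6] X. Bei, G. Huzhang, and W. Suksompong. Truthful fair division without free disposal. *Social Choice and Welfare*, 55, 2020. arXiv:1804.06923.

[7] K. Bérczi, E. R. Bérczi-Kovács, E. Boros, F. T. Gedefa, N. Kamiyama, T. Kavitha, Y. Kobayashi, and K. Makino. Envy-free relaxations for goods, chores, and mixed items. *Theoretical Computer Science*, 1002:114596, 2024.

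[8] U. Bhaskar, G. Kumar, Y. Pandit, and Rakshitha. Towards envy-freeness relaxations for general nonmonotone valuations. *AAMAS*, 2025.

[9] L. E. Dubins and E. H. Spanier. How to cut a cake fairly. *American Mathematical Monthly*, 68, 1961.

[10] V. A. Gurvich. The solvability of positional games in pure strategies. *USSR Computational Mathematics and Mathematical Physics*, 15, 1975.

[11] D. Halpern, A. D. Procaccia, A. Psomas, and N. Shah. Fair division with binary valuations: One rule to rule them all. *WINE*, 2020.

[12] B. Li, B. Tao, F. Wang, X. Wu, M. Yang, and S. Zhou. When is truthfully allocating chores no harder than goods? arXiv:2505.01629, 2025.

[13] N. Shah and P. Verma. Fair division under Boolean valuations: Beyond normalization. arXiv:2608.29497, 2026.
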